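# Sharp breakdown bounds for ranking the best instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak ranking problem asks for the $K$ best of $n$ instances. We study how many outliers are needed to reverse all signs of the linear scoring rule that minimizes the corresponding 0/1-loss, with tied scores counted as errors. We consider the largest order-inversal breakdown point over all samples in $\mathbb R^p$ that are perfectly ranked by a coefficient without zero entries. Werner bounded this quantity by $K/n$ for $1<p<K$ and stated that it does not exist for $p\ge K$. For $K\le n/2$ and $p<n$, we prove that it equals $\max\{p,\lceil (K+p)/2\rceil\}/n$ whenever $n-K>p\lfloor (K-p)/2\rfloor$. This condition marks a phase transition: for fixed $p$ and $K/n\to d\in(0,1/2)$, the limit is the univariate value $d/2$ if and only if $d\le 2/(p+2)$. For $p\to\infty$ with $p=o(n)$, the limit is $(3d-2+\sqrt{4-8d+5d^2})/2$. For localized ranking with regressors in general position, we find the exact limit below an explicit dimension and show that it is exceeded above a second one.

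***Keywords:*** Breakdown point; Weak ranking; Localized ranking; Centerpoints; Moment curve

## 1 Introduction

In many applications of ranking, only the top of the list is inspected. Clémençon and Vayatis (2007) formalized this in two ways. In the *weak* ranking problem, the $K$ best of $n$ instances have to be identified. In the *localized* problem, they also have to be ordered correctly.

The finite-sample breakdown point of Donoho and Huber (1983) measures how much contamination an estimator withstands. It refers to the norm of the estimate, which is irrelevant for a ranking. Building on the angular breakdown point of Zhao et al. (2018), Werner (2021) therefore introduced the *order-inversal breakdown point* (OIBDP). It is the smallest fraction of instances whose replacement can force every component of the fitted coefficient to have the wrong sign.

For weak ranking with the 0/1-loss and $p$ regressors, Werner (2021, Thm. 7.1) makes three statements. For $p=1$, the number of outliers required is $\lfloor K/2\rfloor+1$. For $1<p<K$, it is at most $K$, and his proof says that this bound cannot be tightened. For $p\ge K$, the OIBDP does not exist. For localized ranking, he gives upper bounds that depend on $p$. Taken at face value, these results say that a second regressor may double the robustness and that $K$ regressors make a breakdown impossible. We show that the effect of the dimension is quite different.

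We are not aware of later improvements of these bounds. Park et al. (2017) study the resilience of linear classifiers to tampered training data, and Goibert et al. (2023) study breakdown for consensus rankings. Neither concerns the OIBDP. The use of centerpoints in breakdown calculations is familiar from the halfspace median (Donoho and Gasko, 1992).

Our results concern the largest OIBDP over all samples that are perfectly ranked by a coefficient without zero entries. This is the best possible upper bound of the kind that Werner seeks. We count ties as errors and assume $K\le n/2$ and $p<n$. We make four contributions.

**i)** For weak ranking, the required number of outliers is exactly $\max\{p,\lceil (K+p)/2\rceil\}$ if $n-K>p\lfloor (K-p)/2\rfloor$. In this range, the earlier bound is about twice too large when $p\ll K$. The range includes all $p\ge K$, so the non-existence statement fails.

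**ii)** For fixed $p$ and $K/n\to d\in(0,1/2)$, the dimension raises the asymptotic OIBDP above $d/2$ exactly when $d>2/(p+2)$. We also find the limit on an interval beyond this threshold.

**iii)** For $p\to\infty$ and $p=o(n)$, the limit is an explicit function $\Phi(d)<0.62\,d$. In fixed dimension, the gap to $\Phi(d)$ decays exponentially in $p$.

**iv)** For localized ranking with regressors in general position, the univariate value stays exact up to an explicit dimension and is exceeded beyond a second one. For Werner's loss, both dimensions are $2/d+O(1)$ as $d\to0$.

Sec. 2 fixes the setting. Sec. 3 constructs the outliers and a sample that is hard to break. Sections 4 and 5 treat weak and localized ranking, and Sec. 6 discusses the scope of the results. One elementary lemma is proved in the Appendix.

## 2 Preliminaries

### 2.1 Ranking problems

A sample consists of $n$ instances $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$ with pairwise different responses. Throughout,
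$$1\le K\le n/2,\qquad r:=n-K,\qquad 1\le p\le n-1 .$$
The $K$ instances with the largest responses are the *top* instances, and the other $r$ are the *bottom* instances. We identify instances with their regressors and count points with multiplicity.

For $\theta\in\mathbb R^p$, sort the instances by decreasing score $\theta\cdot X_i$, with bottom instances first among equal scores. Let $\ell(\theta)$ be the number of top instances outside the first $K$ positions. It equals the number of bottom instances within these positions. The weak ranking loss is $2\ell(\theta)/n$.

Thus ties count as errors, and $\ell(0)=K$. Werner lets ties cost nothing in pairwise losses. We depart from this because free ties would make $\theta=0$ a minimizer for every sample.

For $H\subset\mathbb R^p$, let $\mathrm{FN}(H)$ be the number of top instances outside $H$, and let $\mathrm{FP}(H)$ be the number of bottom instances in $H$.

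**Lemma 2.1.** *With $H_t=\{x:\theta\cdot x>t\}$, we have $\ell(\theta)=\min_t\max\{\mathrm{FN}(H_t),\mathrm{FP}(H_t)\}$.*

**Proof.** The instances in $H_t$ form an initial segment of the sorted list. If its length is at least $K$, then $\ell(\theta)\le \mathrm{FP}(H_t)$. Otherwise $\ell(\theta)\le \mathrm{FN}(H_t)$.

Conversely, let $s$ be the score in position $K$. If this position holds a bottom instance, no top instance with score $s$ is among the first $K$, and we take $t=s$. Otherwise all bottom instances with score $s$ are among the first $K$, and we take $t$ slightly below $s$. In both cases, both counts are at most $\ell(\theta)$. ∎

### 2.2 The breakdown point

Fix a true coefficient $\beta$ without zero entries. After reflecting coordinates, all $\beta_j$ are positive. The original sample is *rankable* if it can be indexed so that
$$Y_1>\dots>Y_n,\qquad \beta\cdot X_1>\dots>\beta\cdot X_n .$$
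The sign-reversed coefficients form the open orthant $T=(-\infty,0)^p$. We write $\theta^*=-\beta\in T$.

**Definition 2.1.** A contaminated sample is *broken* if all minimizers of the loss lie in $T$. The population OIBDP of a sample is $m/n$, where $m$ is the least number of instances whose replacement can produce a broken sample. For the weak ranking loss, $M=M(n,K,p)$ denotes the maximum of $m$ over all rankable samples.

Rescaling the coordinates shows that $M$ does not depend on $\beta$. Instances that have not been replaced are called *clean*. In a contaminated sample, "top" and "bottom" refer to the responses of that sample.

### 2.3 Geometric tools

We use three classical results.

**(C)** *Centerpoint theorem* (Rado, 1946). For any $r$ points in an affine space of dimension $p-1$, there is a point such that every closed halfspace containing it contains at least $r/p$ of them.

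**(G)** *Gale's lemma* (Gale, 1956). For $p\ge2$ and every integer $E\ge1$, there are $p+2E-2$ unit vectors in $\mathbb R^{p-1}$, repetitions allowed, such that every open hemisphere contains at least $E$ of them.

**(A)** *Approximation theorem* (Talagrand, 1994; Li et al., 2001). There is an absolute constant $C_1$ with the following property. From any finite nonempty multiset $A\subset\mathbb R^p$ and for any $N\ge1$, one can select $N$ points, repetitions allowed, such that the number selected in each halfspace $H$ differs from $N|A\cap H|/|A|$ by at most $C_1\sqrt{pN}$.

## 3 Outlier schemes and least favorable samples

### 3.1 Guards and shadows

Outliers of the first kind, called *guards*, penalize every coefficient outside $T$. They refine Werner's axis-wise outliers.

**Lemma 3.1.** *Let $F\subset\mathbb R^p$ be finite and let $E\ge1$ be an integer. There are $p+2E-2$ points whose $\theta^*$-scores are distinct and exceed all $\theta^*$-scores in $F$, and such that, for every $\theta\notin T$, at least $E$ of them have $\theta$-score at most $\min_{x\in F}\theta\cdot x$.*

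**Proof.** For $p=1$, take distinct negative numbers of large modulus. For $p\ge2$, normalize $\|\theta^*\|=1$ and take the vectors $v_k$ of (G) in the orthogonal complement of $\theta^*$. By compactness, there is $\kappa>0$ such that the $E$-th smallest of the numbers $w\cdot v_k$ is at most $-\kappa\|w\|$ for all $w\perp\theta^*$.

Since $T$ is an open cone containing $\theta^*$, there is $C>0$ such that $\alpha\le C\|w\|$ whenever $\theta=\alpha\theta^*+w\notin T$. Put $u_k=v_k+\kappa\theta^*/(2C)$. For nonzero $\theta\notin T$, the $E$-th smallest of the numbers $\theta\cdot u_k$ is at most
$$-\kappa\|w\|+\kappa\alpha/(2C)<0 .$$
It is bounded away from zero on the compact set of unit vectors outside $T$. Moreover $\theta^*\cdot u_k=\kappa/(2C)>0$. Hence the points $R_ku_k$ work if the $R_k$ are distinct and large enough. ∎

Outliers of the second kind, called *shadows*, offset the clean top instances. Consider a rankable sample and fix a hyperplane $\Pi=\{z:\theta^*\cdot z=c\}$ with $c>\max_i\theta^*\cdot X_i$. A top instance $x$ and a bottom instance $y$ satisfy $\theta^*\cdot x<\theta^*\cdot y<c$. The ray from $x$ through $y$ therefore meets $\Pi$ in a point $\pi(x,y)$ beyond $y$. By convexity,
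$$\text{a halfspace containing $x$ and $\pi(x,y)$ contains $y$.}\tag{3.1}$$

**Lemma 3.2.** *For each top instance $x$, there is $x'\in\Pi$ such that every open or closed halfspace containing $x$ and $x'$ contains at least $r/p$ bottom instances.*

**Proof.** Let $x'$ be a centerpoint in $\Pi$ of the $r$ points $\pi(x,y)$. By (C), a halfspace containing $x'$ contains at least $r/p$ of these points. Now apply (3.1). ∎

### 3.2 A sample on the moment curve

Call a sample *monotone* if $Y_i=-i$ and every coordinate of $X_i$ is strictly decreasing in $i$. Such a sample is rankable, and every $\theta\in T$ reverses its order. Suppose that a contamination of it has $a$ top outliers and $b$ bottom outliers. Then Lemma 2.1 gives
$$\ell(\theta)\ge\min\{K-a,\,r-b\}\quad\text{for }\theta\in T,\qquad \ell(\beta)\le\max\{a,b\}.\tag{3.2}$$
Indeed, for $\theta\in T$, a halfspace $\{\theta\cdot x>t\}$ that contains a clean top instance contains all clean bottom instances. The coefficient $\beta$ separates the two clean classes correctly.

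Our main example is the monotone sample
$$X_i=-(R^i,R^{2i},\dots,R^{pi}),\qquad R=(2p)^{5n^2(p+1)^2}.\tag{3.3}$$
It is in *general position*, meaning that no affine hyperplane contains $p+1$ of its regressors. Rapidly stretched point sets are a known source of extremal examples in convexity (Bukh et al., 2011). We need halfspaces that also behave predictably on arbitrary outliers.

**Lemma 3.3.** *Split $\{1,\dots,n\}$ into consecutive, possibly empty intervals $I_0,\dots,I_p$. Let $W\subset\mathbb R^p$ have at most $n$ points. For the sample (3.3), there are coefficients $\theta_S$, indexed by $S\subset\{1,\dots,p\}$, such that the halfspaces $H_S=\{x:\theta_S\cdot x>-1\}$ have no $X_i$ and no point of $W$ on their boundaries, and the following hold.*

**i)** *$X_i\in H_S$ if and only if $i\in I_0\cup\bigcup_{j\in S}I_j$.*

**ii)** *Each $z\in W$ either lies in all $H_S$, or there is $j$ such that $\{S:z\in H_S\}$ equals $\{S:j\in S\}$ or $\{S:j\notin S\}$.*

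**iii)** *For distinct $z,z'\in W$, there is $j$ such that $\{S:\theta_S\cdot z>\theta_S\cdot z'\}$ equals $\{S:j\in S\}$ or $\{S:j\notin S\}$.*

**iv)** *For $i<i'$ in $I_0$, we have $\theta_S\cdot X_i>\theta_S\cdot X_{i'}$ if and only if $1\notin S$.*

**Proof.** Put $c_j=|I_0|+\dots+|I_{j-1}|$. For a number $\tau\in[1/4,3/4]$ to be chosen, let $\gamma_0=1$ and $\gamma_j=\gamma_{j-1}R^{-c_j-\tau}$. Let $\varepsilon_j=1$ for $j\in S$ and $\varepsilon_j=-1$ otherwise, and set $\theta_S=(-\varepsilon_j\gamma_j)_{j=1}^p$. Then
$$1+\theta_S\cdot X_i=\gamma_0+\sum_{j=1}^p\varepsilon_j\gamma_jR^{ji}.$$
The moduli of terms $j$ and $j-1$ have ratio $R^{i-c_j-\tau}$. This is at least $R^{1/4}$ if $i>c_j$, and at most $R^{-1/4}$ otherwise. For $i\in I_j$, term $j$ thus exceeds every other term in modulus by a factor of at least $R^{1/4}>2p$. It determines the sign of the sum, which proves i).

For iv), write $\theta_S\cdot(X_i-X_{i'})=-\sum_j\varepsilon_j\gamma_j(R^{ji'}-R^{ji})$. Each bracket lies between $R^{ji'}/2$ and $R^{ji'}$. Since $i'\in I_0$, the term $j=1$ determines the sign.

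For ii) and iii), consider the sums $1+\theta_S\cdot z$ and $\theta_S\cdot(z-z')$. There are at most $n^2$ of them, and the moduli of their terms do not depend on $S$. The ratio of the moduli of two nonzero terms $j<j'$ is a constant multiple of $R^{(j'-j)\tau}$. It lies in $[1/(2p),2p]$ only for $\tau$ in an interval of length at most $2\log(2p)/\log R$. There are at most $n^2(p+1)^2$ such intervals, with total length at most $2/5<1/2$. Choose $\tau$ outside all of them. Then each sum has one term, with index independent of $S$, whose modulus exceeds the sum of the other moduli. This proves ii), iii) and the claim about the boundaries. ∎

## 4 Weak ranking problems

### 4.1 The exact breakdown point in finite samples

**Lemma 4.1.** *If an integer $q\ge0$ satisfies $q<r/p$ and $2q+p\le K$, then $M\le K-q$.*

**Proof.** Keep all responses, all bottom instances and a set $P$ of $q$ top instances. Move the other $K-q$ top regressors as follows. Put one at $x'$ for each $x\in P$. Use $p$ as guards, with $E=1$ and with $F$ the set of original regressors. Put the rest anywhere on $\Pi$.

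All outliers have larger $\theta^*$-scores than all clean instances, so $\ell(\theta^*)\le q$. Suppose that $\ell(\theta)\le q$ for some $\theta\notin T$. Then $\theta\ne0$, and Lemma 2.1 gives a halfspace $H$ with $\mathrm{FN}(H),\mathrm{FP}(H)\le q<r/p$. By Lemma 3.2, $H$ misses $x$ or $x'$ for each $x\in P$. It also misses a bottom instance, and hence a guard. Thus $\mathrm{FN}(H)\ge q+1$, a contradiction. ∎

**Theorem 4.1.** *For $K\le n/2$ and $p\le n-1$,*
$$M(n,K,p)\ \ge\ \max\left\{p,\left\lceil\frac{K+p}2\right\rceil\right\},$$
*with equality whenever $n-K>p\lfloor (K-p)/2\rfloor$. In particular, $M=p$ for $K\le p\le n-1$.*

**Proof.** *Upper bound.* For $p\le K$, apply Lemma 4.1 with $q=\lfloor (K-p)/2\rfloor$.

For $p>K$, keep all responses and let $e_j$ be the standard unit vectors. Move the top regressors to $z_j=X_n-e_j/\beta_j$ for $1\le j\le K$. Move $p-K$ bottom regressors other than $X_n$ to $z_1+e_j$ for $K<j\le p$. Every top instance now has $\theta^*$-score $\theta^*\cdot X_n+1$, and every bottom instance has a smaller one. So $\ell(\theta^*)=0$. If $\ell(\theta)=0$, then comparing $z_j$ with $X_n$ gives $\theta_j<0$ for $j\le K$. Comparing $z_1$ with $z_1+e_j$ gives $\theta_j<0$ for $j>K$. Hence $p$ outliers suffice.

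*Lower bound.* Take the monotone sample $X_i=-i\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Replace $m$ instances, with $m$ smaller than the stated maximum.

If $\mathbf 1$ and the outliers do not span $\mathbb R^p$, then $\ell$ is invariant under translation along a line. Since $T$ contains no line, the sample is not broken.

Otherwise, $\mathbf 1$ and some $p-1$ outliers form a basis. Set $\theta\cdot\mathbf 1=1$ and take a threshold that separates the two clean classes. The scores of those $p-1$ outliers can be prescribed freely, so we put each on its correct side of the threshold. Then $\theta\notin T$ and $\ell(\theta)\le m-p+1$. If $m=p-1$, this $\theta$ is a minimizer. If $m\ge p$, then $2m\le K+p-1$, so $\ell(\theta)\le K-m$. By (3.2), no coefficient in $T$ has a smaller loss. In both cases the sample is not broken. ∎

For $p=1$, this recovers Werner's value $\lfloor K/2\rfloor+1$.

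### 4.2 An upper bound beyond the centerpoint condition

For $d\in(0,1/2]$, let $\rho(d)$ be the unique solution in $(0,1)$ of
$$\frac{d}{1-d}=\frac{\rho(2-\rho)}{1-\rho}.$$
Elementary algebra gives $d/2\le\rho(d)\le\min\{d,(3-\sqrt5)/2\}$ and
$$\Phi(d):=\frac{3d-2+\sqrt{4-8d+5d^2}}2=d-\rho(d)(1-d)=\frac d{2-\rho(d)}.\tag{4.1}$$
In particular, $d/2<\Phi(d)<0.62\,d$.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for $p\le K\le n/2$,*
$$M(n,K,p)\le n\,\Phi(K/n)+C\sqrt{pK}.$$

**Proof.** Let $q_*=\rho(K/n)\,r$. By (4.1), $K-q_*=n\Phi(K/n)$ and $(K-q_*)(1-q_*/r)=q_*$. Put
$$E=\lceil C_1\sqrt{pK}\rceil+1,\qquad g=p+2E-2,\qquad q=\lfloor q_*\rfloor-g .$$
Since $g=O(\sqrt{pK})$, it suffices to prove $M\le K-q$. Lemma 4.1 gives $M\le K$, so we may assume $q\ge1$. The number $N=K-q-g$ is at least $K-q_*$, and therefore
$$N(1-q/r)\ge q.\tag{4.2}$$

Keep all responses, all bottom instances and a set $P$ of $q$ top instances. Turn $g$ top instances into guards for the original regressors. Move the remaining $N$ top instances to points selected by (A) from the multiset of all $qr$ shadows $\pi(x,y)$ with $x\in P$. As before, $\ell(\theta^*)\le q$.

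Let $\theta\notin T$ be nonzero, and let $H=\{\theta\cdot x>t\}$ satisfy $\mathrm{FP}(H)\le q$. Suppose that $H$ contains $k$ points of $P$. By (3.1), it misses at least $k(r-q)$ of the $qr$ shadows. By (A) and (4.2), it misses at least $k-C_1\sqrt{pK}$ of the selected ones. It also misses a bottom instance, and hence $E$ guards. Thus
$$\mathrm{FN}(H)\ge(q-k)+(k-C_1\sqrt{pK})+E>q .$$
Lemma 2.1 gives $\ell(\theta)>q$. Also $\ell(0)=K>q$, so the sample is broken. ∎

### 4.3 Matching lower bounds

**Definition 4.1.** A number $\sigma\in(0,1]$ is *$h$-balanced* if there are weights $w_1,\dots,w_h\ge0$ with sum 1 and a random set $S\subset\{1,\dots,h\}$ such that $\sum_{j\in S}w_j=\sigma$ almost surely and $\Pr(j\in S)=\sigma$ for all $j$.

Equal weights and a uniform $k$-subset show that $k/h$ is $h$-balanced. An $h$-balanced number is also $(h+1)$-balanced, because we can append a zero weight.

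**Theorem 4.3.** *Let $K\le n/2$, and let $\sigma\le1/2$ be $h$-balanced.*

**a)** *If $h\le p$, then*
$$M(n,K,p)\ge\min\left\{K-\sigma r-h,\ \frac K{2-\sigma},\ \frac r2\right\}.$$

**b)** *If $2h\le p$, the term $r/2$ can be omitted.*

**Proof.** Let $X_i^{(h)}$ be the sample (3.3) in dimension $h$, and use it for the first $h$ coordinates of $X_i$. In case b), let the next $h$ coordinates be $-X^{(h)}_{n+1-i}$. Set all remaining coordinates equal to $-i$. This sample is monotone.

Consider a broken contamination with $a$ top outliers and $b$ bottom outliers, and put $m=a+b$. Since a minimizer lies in $T$, (3.2) gives
$$\min\{K-a,\,r-b\}\le\ell(\theta)\quad\text{for all }\theta\in\mathbb R^p.\tag{4.3}$$

*Case 1: $K-a\le r-b$.* The clean top instances precede the clean bottom instances in the original indexing. We can therefore choose intervals such that the clean instances in $I_0$ are exactly the clean top instances, and each $I_j$ with $j\ge1$ contains at most $w_jr+1$ clean instances. Apply Lemma 3.3 in the first $h$ coordinates, with $W$ the set of projected outliers, and extend $\theta_S$ by zeros.

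Draw $S$ as in Definition 4.1. By part i) of the lemma, $H_S$ contains every clean top instance, and $\mathrm{FP}(H_S)\le\sigma r+h+b$. By part ii), each outlier lies in $H_S$ with probability $1$, $\sigma$ or $1-\sigma$. All three are at least $\sigma$, so some realization has $\mathrm{FN}(H_S)\le(1-\sigma)a$. Now (4.3) yields
$$K-a\le\max\{\sigma r+h+b,\ (1-\sigma)a\}.$$
Hence $m\ge K-\sigma r-h$ or $m\ge K/(2-\sigma)$.

*Case 2: $r-b<K-a$.* Then $b>a$. Taking $\theta=\beta$ in (4.3) and using (3.2), we get $r-b\le b$. So $m\ge r/2$, which proves a).

For b), repeat the construction of Case 1 in the second group of coordinates, with the roles of top and bottom exchanged. Pass to the opposite open halfspace, which is possible because no instance lies on the boundary. This gives
$$r-b\le\max\{\sigma K+h+a,\ (1-\sigma)b\}.$$
Hence $m\ge r-\sigma K-h$ or $m\ge r/(2-\sigma)$. Since $r\ge K$, this proves b). ∎

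By (4.1), the choice $\sigma=\rho(K/n)$ makes the first two terms equal to $n\Phi(K/n)$, up to the summand $h$. Balanced numbers approximate this choice exponentially well. The following lemma is proved in the Appendix.

**Lemma 4.2.** *Let $0<\rho\le3/7$, let $k\ge0$ be an integer, and let $h\ge1/\rho+2+6k$. There is an $h$-balanced $\sigma<1/2$ with $|\sigma-\rho|\le\rho^2(3/4)^k$.*

### 4.4 Asymptotic breakdown points

**Corollary 4.1.** *Let $n\to\infty$ with $K\le n/2$ and $K/n\to d\in(0,1/2]$. In i)–iii), let $p$ be fixed.*

**i)** *If $d\le2/(p+2)$, then $M/n\to d/2$. If $2/(p+2)<d<1/2$, then $\liminf M/n>d/2$.*

**ii)** *If $p\ge3$ and $\dfrac2{p+2}\le d\le\dfrac{2p-1}{p^2+p-1}$, then $M/n\to d-\dfrac{1-d}p$.*

**iii)** *Put $h=p$ if $d\le5/11$, and $h=\lfloor p/2\rfloor$ otherwise. If $\rho(d)$ is $h$-balanced, then $M/n\to\Phi(d)$. If $h\ge2/d+2+6k$ for an integer $k\ge0$, then all limit points of $M/n$ lie in $[\Phi(d)-d^2(3/4)^k,\ \Phi(d)]$.*

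**iv)** *If $p\to\infty$ and $p=o(n)$, then $M/n\to\Phi(d)$.*

**Proof.** For fixed $p$, Theorem 4.1 and Lemma 4.1 give
$$\frac d2\le\liminf\frac Mn\le\limsup\frac Mn\le\max\left\{\frac d2,\ d-\frac{1-d}p\right\}.$$
For $p\ge2$, Theorem 4.3 a) with $\sigma=1/p$ gives
$$\liminf\frac Mn\ge\min\left\{d-\frac{1-d}p,\ \frac{dp}{2p-1},\ \frac{1-d}2\right\}.$$
The first term exceeds $d/2$ exactly when $d>2/(p+2)$. The other two exceed $d/2$ whenever $d<1/2$. This proves i).

The first term is at most the second when $d\le(2p-1)/(p^2+p-1)$. It is at most the third when $d\le(p+2)/(3p+2)$. For $p\ge3$, the former condition implies the latter, which proves ii).

The upper bounds in iii) and iv) follow from Theorem 4.2. For the lower bound in iii), note that $\Phi(d)\le(1-d)/2$ is equivalent to $d\le5/11$. Apply Theorem 4.3 a) in this range and Theorem 4.3 b) otherwise. Both $d-\sigma(1-d)$ and $d/(2-\sigma)$ are 1-Lipschitz in $\sigma\in[0,1]$ and equal $\Phi(d)$ at $\sigma=\rho(d)$. The claim follows from Lemma 4.2 and $d/2\le\rho(d)\le d$. For iv), use the same argument with an arbitrarily large fixed $h$ in Theorem 4.3 b). ∎

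**Example 4.1.** For $n=1000$, $K=100$ and $p=10$, we have $M=55$, whereas the earlier bound is 100.

For $d=5/11$, we have $\rho(d)=1/3$. The limit of $M/n$ is then $5/22$ for $p\le2$ and $3/11$ for every fixed $p\ge3$. So the third regressor increases the asymptotic OIBDP, and no further one does.

For $d=1/2$, the high-dimensional limit is $(\sqrt5-1)/4\approx0.309$.

## 5 Localized ranking problems

Let $D(\theta)$ be the number of pairs of top instances whose scores are not strictly in the order of their responses. Up to a positive factor, the loss localized on the true best instances is
$$L(\theta)=\Lambda\,\ell(\theta)+D(\theta).$$
We allow any weight with $\Lambda/n\to\lambda\in(0,\infty)$. The loss in Werner (2021, Eq. (2.2)) has $\lambda=1-d$, while the formula in his Cor. 6.2 ii) corresponds to $\lambda=2(1-d)$.

Define $M^{loc}$ as in Definition 2.1 for the loss $L$, with the maximum taken over rankable samples in general position. Put
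$$\Psi=d+\lambda-\sqrt{\lambda^2+\lambda d+d^2/2},\qquad s=d-\Psi .$$
Then $0<\Psi<d/2<s$, and
$$\lambda s+\frac{s^2}2=\lambda\Psi+\frac{d^2-s^2}2=\frac12\left(\lambda d+\frac{d^2}2\right).\tag{5.1}$$
For $\lambda=2(1-d)$, the number $\Psi$ is Werner's univariate value.

**Theorem 5.1.** *Fix $p$. Let $K\le n/2$, $K/n\to d\in(0,1/2]$ and $\Lambda/n\to\lambda\in(0,\infty)$. Then $\liminf M^{loc}/n\ge\Psi$, and the following hold.*

**a)** *If $p\,\big(d/2+d^2/(4\lambda)\big)\le1-d$, then $M^{loc}/n\to\Psi$.*

**b)** *If $p\,\Psi>1-d$, then $\liminf M^{loc}/n>\Psi$.*

**Proof.** *The general lower bound.* This step is Werner's univariate count. Consider broken contaminations of the sample (3.3), with $a$ top outliers, $b$ bottom outliers and $m=a+b$. Let $D_0$ be the number of top pairs with equal regressors. By (3.2), every $\theta\in T$ satisfies
$$L(\theta)\ge\Lambda(K-m)+\binom{K-a}2+D_0 .\tag{5.2}$$
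On the other hand, $L(\beta)\le\Lambda m+\binom K2-\binom{K-a}2$. Suppose that $m/n\to\mu\le\Psi$ and $a/n\to\alpha\le\mu$ along a subsequence. Comparing the two bounds gives
$$\lambda(d-2\mu)+(d-\alpha)^2\le d^2/2 .$$
The left side is strictly decreasing in $\mu$ and in $\alpha$. By (5.1), it equals $d^2/2$ at $\mu=\alpha=\Psi$. Hence $\mu=\alpha=\Psi$, and $b=o(n)$.

*Part b).* We show that such a subsequence cannot exist. The hypothesis implies $p\ge3$. Apply Lemma 3.3 with $W$ the set of all contaminated regressors. Choose the intervals as in Case 1 of Theorem 4.3, with equal weights, and let $S$ be a uniformly random singleton.

Put $f=r/p+1$, so that $f<a$ for large $n$. We have $\mathrm{FP}(H_S)\le f+b$. The variable $\mathrm{FN}(H_S)$ lies in $[0,a]$ and has mean at most $(1-1/p)a$. Since $\max\{f,x\}\le f+(a-f)x/a$ on $[0,a]$, it follows that
$$\mathbb E\,\ell(\theta_S)\le b+\frac fp+\Big(1-\frac1p\Big)a .$$

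By parts iii) and iv) of Lemma 3.3, a clean top pair is misranked with probability $1/p$. Any other top pair with distinct regressors is misranked with probability at most $1-1/p$. Hence
$$\limsup\frac{\mathbb E\,L(\theta_S)-D_0}{n^2}\le\frac1p\left(\lambda\frac{1-d}p+\frac{s^2}2\right)+\Big(1-\frac1p\Big)\left(\lambda\Psi+\frac{d^2-s^2}2\right).$$
By (5.1) and $(1-d)/p<\Psi<s$, the right side is less than $\lambda s+s^2/2$. By (5.2), some $\theta_S$ therefore has a smaller loss than every coefficient in $T$. This contradicts the breakdown.

*Part a).* Consider a rankable sample in general position, and write $G(q)=\Lambda q+\binom q2$. Fix $s'\in(0,s)$ and a small $\eta>0$, and put
$$q=\lfloor s'n\rfloor,\qquad E=\lceil\eta n\rceil,\qquad N=K-q-(p+2E-2).$$
If $\eta$ is small enough, then (5.1) and the hypothesis give, for all large $n$,
$$G(q+N)\ge2G(q),\qquad G(q)/\Lambda\le r/p-p .\tag{5.3}$$
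We show that $K-q$ outliers suffice. Letting $s'\uparrow s$ then proves a).

Keep all responses, all bottom instances and the set $P$ of top instances with indices $K-q+1,\dots,K$. Define a measure $\nu$ with mass $\Lambda$ at $x'-x$ for each $x\in P$, and mass 1 at $X_{i'}-X_i$ for each pair $i<i'$ in $P$. Its total mass is $G(q)$, and every atom $u$ satisfies $\theta^*\cdot u>0$.

There is $\kappa>0$ such that the following hold for all unit vectors $\theta$.

1. At most $np$ pairs in $P$ have $|\theta\cdot(X_{i'}-X_i)|\le\kappa$.
2. If at most $r/p-p$ bottom instances have a strictly larger score than $x\in P$, then $\theta\cdot(x'-x)<-\kappa$.

For the first claim, general position allows at most $np$ tied pairs. So the $(np+1)$-th smallest absolute score difference is a positive continuous function on the sphere. For the second claim, the hypothesis defines a compact set of unit vectors. On this set $\theta\cdot(x'-x)<0$. Otherwise Lemma 3.2 would give $r/p$ bottom instances with score at least $\theta\cdot x$, and at most $p-1$ of them can be tied with $x$.

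Draw $u_1,\dots,u_N$ independently from $\nu/G(q)$, and put $\omega_k=\Lambda+q+k-1$. By (5.3), $\sum_k\omega_k=G(q+N)-G(q)\ge G(q)$. Halfspaces cut out only $n^{O(p)}$ subsets of the atoms, and $\omega_k=O(n)$. By Hoeffding's inequality and a union bound, some realization satisfies
$$\sum_k\omega_k\,I(\theta\cdot u_k<-\kappa)\ \ge\ \nu\{u:\theta\cdot u<-\kappa\}-O\big(n^{3/2}\sqrt{\log n}\big)\tag{5.4}$$
for all $\theta$. The implied constant does not depend on the sample.

For $k=1,\dots,N$ in turn, move instance $K-q+1-k$ to $R_ku_k$. Choose $R_k$ so large that $\kappa R_k$ exceeds the norms of all clean instances and earlier outliers, and $R_k\theta^*\cdot u_k$ exceeds their $\theta^*$-scores. Turn the remaining top instances into guards for all other points, giving larger $\theta^*$-scores to larger responses. Then $\theta^*$ orders every top pair involving an outlier correctly, so $L(\theta^*)\le G(q)<L(0)$.

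Suppose that a unit vector $\theta\notin T$ has $L(\theta)\le G(q)$. By (5.3) and Lemma 2.1, there is a halfspace $H=\{\theta\cdot x>t\}$ with $\mathrm{FN}(H),\mathrm{FP}(H)\le\ell(\theta)\le r/p-p$. Claim 2 applies to every $x\in P\cap H$. Let $D_P$ be the number of misranked pairs within $P$. Claims 1 and 2 give
$$\Lambda|P\setminus H|+D_P+\nu\{u:\theta\cdot u<-\kappa\}\ge G(q)-np .\tag{5.5}$$

The halfspace $H$ misses a bottom instance, and hence $E$ guards. If $\theta\cdot u_k<-\kappa$, then outlier $k$ has a smaller score than all clean instances and all earlier outliers. It therefore lies outside $H$, and it is misranked against the $q$ points of $P$ and the $k-1$ earlier outliers. Combining this with (5.4) and (5.5) gives
$$L(\theta)\ge\Lambda\,\mathrm{FN}(H)+D(\theta)\ge G(q)+\Lambda E-o(n^2)>G(q)$$
for large $n$, a contradiction. ∎

**Remark 5.1.** For both of Werner's weights, the two critical dimensions in Theorem 5.1 are $2/d+O(1)$ as $d\to0$. For $p=2$, $d=0.3$ and $\lambda=2(1-d)$, his Cor. 6.3 gives about $0.153$, while the exact value is $\Psi\approx0.143$.

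## 6 Discussion

### 6.1 Scope of the bounds

All our outlier schemes leave the responses unchanged. The lower bounds allow arbitrary changes of both regressors and responses. So, wherever the bounds match, access to the responses does not lower the worst-case value.

Lemma 3.1 uses only that $T$ is an open cone containing $-\beta$. Lemma 4.1, Theorem 4.2 and the upper bound in Theorem 5.1 a) therefore hold for every such cone. They apply, for example, to the coefficients that reverse the entire original ranking.

Since $M$ and $M^{loc}$ are maxima over samples, our lower bounds show how far an upper bound valid for all these samples can be improved. A particular sample may break down earlier.

### 6.2 Open cases

For fixed $p$, the exact weak ranking limit remains open outside the cases of Corollary 4.1. The same holds when $p$ is proportional to $n$ and the condition of Theorem 4.1 fails. For localized ranking, we have not determined the limit outside the range of Theorem 5.1 a).

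## 7 Conclusion

For rankable samples and fixed $p$, weak ranking with the 0/1-loss keeps its univariate worst-case OIBDP $d/2$ as long as $d\le2/(p+2)$. In this range, one outlier placed at a centerpoint offsets one clean top instance. For $2/(p+2)<d<1/2$, a sample on the moment curve requires strictly more outliers. The gain is limited: for $p=o(n)$, the asymptotic OIBDP never exceeds $\Phi(d)$, and this value is attained as $p\to\infty$. Localized ranking in general position has a transition of the same kind.

## References

B. Bukh, J. Matoušek and G. Nivasch (2011). Lower bounds for weak epsilon-nets and stair-convexity. *Israel Journal of Mathematics* 182, 199–228.

S. Clémençon and N. Vayatis (2007). Ranking the best instances. *Journal of Machine Learning Research* 8, 2671–2699.

D. L. Donoho and M. Gasko (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Annals of Statistics* 20, 1803–1827.

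D. L. Donoho and P. J. Huber (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184.

D. Gale (1956). Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*, Annals of Mathematics Studies 38, 255–263.

M. Goibert, C. Calauzènes, E. Irurozki and S. Clémençon (2023). Robust consensus in ranking data analysis: definitions, properties and computational issues. *Proceedings of Machine Learning Research* 202, 11584–11597.

Y. Li, P. M. Long and A. Srinivasan (2001). Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* 62, 516–527.

S. Park, J. Weimer and I. Lee (2017). Resilient linear classification: an approach to deal with attacks on training data. arXiv:1708.03366.

R. Rado (1946). A theorem on general measure. *Journal of the London Mathematical Society* 21, 291–300.

M. Talagrand (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability* 22, 28–76.

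T. Werner (2021). Quantitative robustness of instance ranking problems. arXiv:2103.07198.

J. Zhao, G. Yu and Y. Liu (2018). Assessing robustness of classification using an angular breakdown point. *Annals of Statistics* 46, 3362–3389.

## Appendix A. Additional proof

**Proof of Lemma 4.2.** For $y\ge1$, let $h(y)$ be the least $h$ for which $1/y$ is $h$-balanced, with $h(y)=\infty$ if there is none. Clearly $h(1)=1$. We use two operations.

First, $h(y_1+y_2)\le h(y_1)+h(y_2)$. To see this, take the two systems on disjoint index sets. Multiply the weights of system $i$ by $y_i/(y_1+y_2)$, and draw $S$ from system $i$ with that same probability.

Second, replacing $S$ by its complement shows that $h(\psi(y))\le h(y)$ for $y>1$, where $\psi(y)=y/(y-1)$.

In particular $h(3/2)\le h(3)\le3$. It follows that $h(c)\le c+3/2$ for every $c\in\mathcal C:=\{1,\frac32,2,\frac52,\dots\}$.

We claim that for every $y\ge7/3$ and $k\ge0$ there is $\tilde y$ with
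$$|\tilde y-y|\le\tfrac14(3/4)^k,\qquad h(\tilde y)\le y+2+6k .$$
For $k=0$, take the nearest element of $\mathcal C$.

Let $k\ge1$. The map $\psi$ sends $[7/3,5]$ onto $[5/4,7/4]$, an interval of length $1/2$. So we can write $y=c+\psi(z)$ with $c\in\mathcal C$ and $z\in[7/3,5]$. Let $\tilde z$ approximate $z$ as in the claim for $k-1$, and put $\tilde y=c+\psi(\tilde z)$. Since $\tilde z>2$,
$$|\tilde y-y|=\frac{|\tilde z-z|}{(z-1)(\tilde z-1)}\le\frac34|\tilde z-z| .$$
Moreover $c\le y-5/4$, so
$$h(\tilde y)\le\left(c+\tfrac32\right)+\big(7+6(k-1)\big)\le y+2+6k .$$
This proves the claim.

Finally, take $y=1/\rho$ and $\sigma=1/\tilde y$. Then $\tilde y>2$ and $\tilde y\ge y/2$. Hence $\sigma<1/2$ and $|\sigma-\rho|=|\tilde y-y|/(y\tilde y)\le\rho^2(3/4)^k$. ∎
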